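# Lossy Minimization of Total Combinatorial Filters and its Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose memory is fixed in advance needs the most accurate filter that fits. We are given a total deterministic filter (one that can read every observation sequence) with outputs on the real line or in a finite metric space, and we seek the $k$-state filter of least worst-case output error. This is cover filter minimization with the roles of size and tolerance exchanged. For every fixed $k$, we approximate the least error within a factor $3$ in quasi-polynomial time. Any smaller factor is NP-hard already for $k=99$. For unrestricted $k$, a canonical sequence of state mergers attains the factor $2k+1$ in polynomial time, and no method that only merges states can guarantee less than $k$. Unless P = NP, every polynomial-time method loses a power of $k$. Indeed, for each fixed $\delta\in(0,1/2)$, with two observations and outputs in $[0,1]$, it is NP-hard to tell whether $k$ states achieve error $k^{-1/2+\delta}$ or do no better than one state. With a smaller exponent, this persists when the algorithm may use any constant multiple of $k$ states.

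## 1 Introduction

Combinatorial filters [1] summarize a robot's observation history in one of finitely many states. Most work on reducing them holds the required behavior fixed and minimizes the number of states, which is NP-hard [2]. Zhang and Shell [3] let a specification list several acceptable outputs for each state. They showed that minimizing such *cover filters* may require splitting states as well as merging them.

Numerical tolerance is a natural source of acceptable outputs, since any answer close to the true estimate will do. A designer with a given memory budget then wants the smallest tolerance that the budget permits. We ask how closely an efficient algorithm can approach that tolerance.

Consider a robot in a corridor with cells $0,1,\dots,100$. Each observation reports an attempted step left or right, and a step into an end wall leaves the robot where it was. Tracking its position exactly takes $101$ states. Suppose only $100$ are available.

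Merging any two states is ruinous. Enough steps to the left carry the two cells to $0$ and $1$, so those must merge too. Steps to the right then force every adjacent pair together. One state remains, and its best answer is off by $50$.

There is a much better filter. Give it one state for each pair $\{j,j+1\}$, with output $j+\frac12$. Each step takes such a pair into another, so the error is always $\frac12$. The choice between merging and splitting has changed the error by a factor of $100$.

We obtain three results for total deterministic filters with metric outputs and a budget of $k$ states.

1. **For small budgets, the threshold is exactly $3$.** A lazy search achieves this ratio in quasi-polynomial time when $k$ is fixed, or even polylogarithmic in the input length (Theorem 10). A better ratio is NP-hard for $k=99$ and real outputs (Theorem 4).
2. **Merging loses a factor of order $k$.** A canonical chain of equivalence relations, starting from the Nerode equivalence, gives ratio $2k+1$ in polynomial time (Theorem 12). The corridor shows that this order is optimal for merging.
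3. **For unrestricted budgets, splitting cannot efficiently remove the polynomial loss.** Ratio $k^{1/2-\delta}$ is NP-hard with two observations and real outputs. Some power of $k$ remains NP-hard with any constant number of extra memory bits (Theorem 17).

We do not determine the best polynomial-time exponent. Assuming P ≠ NP, our results place it between $1/2$ and $1$.

## 2 Preliminary Definitions and Problem Description

### 2.1 Total filters and their lossy minimization

The output space $(C,d)$ is either the real line, with rational numbers in the input, or a finite metric space given by its table of distances.

**Definition 1 (total filter).** A *total filter* $F$ has a finite set of states $V$, an initial state $v_0$, a finite set of observations $Y$, a transition function $V\times Y\to V$, and an output function $c:V\to C$. We write $vs$ for the state reached from $v$ by the string $s$, and put $F(s)=c(v_0s)$.

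All filters below are total. Unreachable states of an input filter are deleted.

**Definition 2 (error).** The *error* of a filter $M$ with respect to $F$ is
$$\max_{s\in Y^*}d\big(F(s),M(s)\big).$$
The least error of a filter with at most $k$ states is $e_k(F)$.

> **Problem: Lossy Filter Minimization (LFM)**
>
> *Input:* A total filter $F$ and an integer $k\ge1$.
>
> *Output:* A filter with at most $k$ states and error $e_k(F)$.

An algorithm has *ratio* $\rho$ if it always returns a filter with at most $k$ states and error at most $\rho\,e_k(F)$.

Replacing each output $c(v)$ by the ball of radius $\varepsilon$ around it gives a cover filter in the sense of [3]. A filter has error at most $\varepsilon$ exactly when it output simulates this cover filter. We use the same correspondence between states as that paper.

**Definition 3 (induced cover).** For a reachable state $q$ of $M$, let $K_q\subseteq V$ consist of the states $v$ such that some string reaches $v$ in $F$ and $q$ in $M$.

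These sets cover $V$ and satisfy the *zipper constraints*
$$K_q\,y\subseteq K_{qy}\qquad(y\in Y).\tag{1}$$
They can be found by searching the product graph, so the error of a given filter is computable in polynomial time.

For real outputs, the best output for $q$ is the midpoint of the largest and smallest outputs on $K_q$. Thus, for either kind of output space, some optimal filter takes its outputs from an explicit set $C_0$ of polynomial size.

Totality is essential. If strings may crash in $F$ and the reduced filter is unconstrained on them, deciding whether $e_k(F)=0$ is the NP-hard problem of [2]. No finite ratio is then possible in polynomial time unless P = NP. Our results apply to a partial filter after adding a sink with a distant output, which asks the reduced filter to recognize impossible strings as well.

### 2.2 Complexity for a fixed budget

For total filters, ordinary automaton minimization decides whether $e_k(F)=0$. Positive tolerances are harder.

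**Theorem 4.** *For total filters with real outputs, it is NP-hard to distinguish $e_{99}(F)\le1$ from $e_{99}(F)\ge3$.*

*Proof.* Take $25$ copies of an instance of graph $3$-coloring, and join all vertices lying in different copies. The resulting graph $G$ has chromatic number at most $75$ if the instance is $3$-colorable, and at least $100$ otherwise.

Let $I$ and $J$ be disjoint sets of size $10$. For distinct $a,b$, both in $I$ or both in $J$, define $\varphi_{ab}$ on $I\cup J$ to be $2$ at $a$, $-2$ at $b$, and $0$ elsewhere. The filter $F$ expects three observations.

1. The first is a vertex $u$ of $G$, which $F$ remembers.
2. The second is a triple $(v,i,j)\in V(G)\times I\times J$. It leads to the state $\{i\}$ if $u=v$, to $\{j\}$ if $uv$ is an edge, and to $\{i,j\}$ otherwise.
3. The third is a pair $(a,b)$ as above. From a state $S$ it leads to a terminal state. The output there is $3$ if $S=\{a\}$, is $-3$ if $S=\{b\}$, and is the average of $\varphi_{ab}$ on $S$ otherwise.

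Every other transition leads to the terminal state with output $0$. Nonterminal states have output $0$.

Suppose $G$ has a proper $75$-coloring. Let $M$ remember the color of $u$. On $(v,i,j)$ it goes to $i$ if that is also the color of $v$, and to $j$ otherwise. On $(a,b)$ it goes to a terminal state whose output is $\varphi_{ab}$ of its current state. Its other transitions and outputs are as in $F$. This takes $1+75+20+3=99$ states.

After the second observation, the state of $M$ is an element of the state of $F$. A set $\{i,j\}$ contains at most one of $a,b$, so the error is at most $1$.

Now suppose $G$ needs $100$ colors, and let $M$ have at most $99$ states. Some adjacent vertices $u,v$ reach the same state of $M$. For each $(i,j)$, the observation $(v,i,j)$ leads from there to a state $q_{ij}$ whose induced set contains both $\{i\}$ and $\{j\}$.

Two of these $100$ states coincide. Hence some induced set contains $\{a\}$ and $\{b\}$ for distinct $a,b$ both in $I$ or both in $J$. After the observation $(a,b)$, one output of $M$ must approximate both $3$ and $-3$. ∎

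## 3 Related work: Prior ideas for reducing filters

Minimization through covers goes back to Paull and Unger [4]. For filters, its complexity and its tractable cases are studied in [2,3,5,6]. Strong inapproximability is known for the related problem of finding a small automaton consistent with a sample [7,8]. Those results concern the number of states when some behavior is left unspecified. Here every string has a specified output, and we approximate the error.

The closest earlier problem is *improper filter reduction* [9], which also fixes the size and permits the behavior to change. That work compares output sequences using string distances, proves NP-hardness, and gives heuristics. Our concern is provable ratios for the largest output error.

Two familiar approaches suggest themselves. The first is merging. A *congruence* is an equivalence relation on $V$ preserved by every observation. A *quotient* is a filter whose states are the classes of a congruence, with outputs chosen freely. Quotients need not be optimal [3], but one might hope that they are close.

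**Idea 1.** Some quotient with at most $k$ states has error within an absolute constant factor of $e_k(F)$.

**Lemma 5.** *Idea 1 is false. For real outputs, the best quotient with at most $k$ states has error at most $k\,e_k(F)$. For every $k$, equality holds for a filter with $e_k(F)>0$.*

*Proof.* Let $M$ be optimal, with error $\varepsilon$. By (1), the equivalence relation generated by membership in a common $K_q$ is a congruence. It has at most $k$ classes. The outputs on each class lie in a connected union of at most $k$ intervals of length $2\varepsilon$. The midpoint of that union has error at most $k\varepsilon$.

For equality, take the corridor with cells $0,\dots,k$. As in Section 1, its only proper quotient has one state, with best error $k/2$. The cover by adjacent pairs has $k$ states and error $1/2$. This is optimal because some state must correspond to two different cells. ∎

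The second approach is clustering. It uses the behavioral distance familiar from approximate bisimulation [10]:
$$D(u,v)=\max_{s\in Y^*}d\big(c(us),c(vs)\big).$$
This pseudometric is computable in polynomial time by searching the graph of pairs, and it satisfies $D(uy,vy)\le D(u,v)$. Metric clustering has a $2$-approximation [11], and rounding after each transition works for incrementally stable systems [12].

**Idea 2.** If $k$ sets of small $D$-diameter cover $V$, then $e_k(F)$ is comparably small.

**Lemma 6.** *Idea 2 is false.*

*Proof.* Let $p$ be an odd prime. Take $V=\mathbb Z_p$, one observation that adds $1$, and outputs equal to circular distance from $0$. Then $(p+1)/2$ sets of diameter at most $1$ cover $V$.

A filter with fewer than $p$ states eventually follows a cycle whose length is coprime to $p$. Each state on that cycle corresponds to all of $V$. Its error is therefore at least $(p-1)/4$. ∎

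The difficulty is that small errors accumulate along strings. The next section controls this accumulation directly.

## 4 A lazy search with ratio three

Zhang and Shell [3] propose generating constraints only as they are needed. We follow that suggestion, keeping several candidates for each transition and eliminating some when they could lead to widely different outputs. Totality ensures that one such conflict eliminates many candidates at once.

The branching step adapts a technique for constraint problems in which every tuple of variables is constrained [13,14]. Throughout this section, assume $|Y|\ge2$.

### 4.1 Tables and conflicts

Fix the state set $Q=\{1,\dots,k\}$, the initial state $1$, an output function $o:Q\to C_0$, and a tolerance $\varepsilon$.

**Definition 7 (table and conflict).** A *table* $A$ assigns a nonempty set $A(q,y)\subseteq Q$ to every state $q$ and observation $y$. A filter on $Q$ *fits* $A$ if it has initial state $1$, outputs $o$, and $qy\in A(q,y)$ for all $q,y$. Put
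$$Y_A(p,q;p',q')=\{y\in Y: p'\in A(p,y),\ q'\in A(q,y)\}.$$
The *pair graph* has vertex set $Q^2$, with an edge $(p,q)\to(p',q')$ whenever this set is nonempty. A *conflict* is a simple path from $(1,1)$ to a pair $(p,q)$ with $d(o(p),o(q))>2\varepsilon$.

**Lemma 8.** *If $A$ has no conflict, any two filters fitting $A$ have outputs within $2\varepsilon$ on every string.*

*Proof.* Their joint run is a walk from $(1,1)$ in the pair graph. Its endpoint is also reachable by a simple path. ∎

### 4.2 From conflicts to smaller tables

Consider a conflict $(p_0,q_0),\dots,(p_\ell,q_\ell)$, so that $1\le\ell<k^2$. Write
$$Y_i=Y_A(p_{i-1},q_{i-1};p_i,q_i).$$
Every string $s\in Y_1\times\dots\times Y_\ell$ has an output $F(s)$. This output is farther than $\varepsilon$ from at least one of $o(p_\ell)$ and $o(q_\ell)$. Exchanging the two coordinates if necessary, at least half of these strings satisfy
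$$d\big(F(s),o(p_\ell)\big)>\varepsilon.$$
Call those strings *forbidden*.

For a prefix $s\in Y_1\times\dots\times Y_i$, let $\beta(s)$ be the fraction of its completions that are forbidden. The empty prefix has $\beta\ge1/2$. For $i<\ell$, set
$$H(s)=\Big\{y\in Y_{i+1}:\ \beta(sy)\ge\beta(s)-\frac1{4\ell}\Big\}.$$
The *child* $A_s$ is obtained from $A$ by deleting $p_{i+1}$ from $A(p_i,y)$ for every $y\in H(s)$. A child with an empty entry is discarded.

**Lemma 9.** *The children have the following properties.*

1. *In each child, some nonempty set $Y_A(p,q;p',q')$ has lost at least a $1/(4k^2)$ fraction of its elements, and none of these sets has grown.*
2. *If $M$ fits $A$ and is within $\varepsilon$ of $F$ on all strings of length less than $k^2$, then $M$ fits some child.*

*Proof.* For the first claim, let $h=|H(s)|/|Y_{i+1}|$. If $\beta(s)\le1/(4\ell)$, then $h=1$. Otherwise, since $\beta(s)$ is the average of the numbers $\beta(sy)\le1$,
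$$\beta(s)\le h+(1-h)\Big(\beta(s)-\frac1{4\ell}\Big)\le h+\beta(s)-\frac1{4\ell}.$$
In both cases $h\ge1/(4\ell)$. All of $H(s)$ leaves $Y_{i+1}$, and deletions enlarge no set.

For the second claim, grow a prefix $s$ from the empty string. When it has length $i<\ell$, append some $y\in H(s)$ for which $p_iy=p_{i+1}$ in $M$, if there is one. Otherwise stop.

Suppose the prefix reaches length $\ell$. Then $\beta(s)\ge1/2-1/4>0$, so $s$ is forbidden. But $M(s)=o(p_\ell)$, contradicting the assumption on $M$.

The process therefore stops at a shorter prefix $s$. At that point $M$ uses none of the transitions deleted in $A_s$, so it fits $A_s$. ∎

### 4.3 The approximation guarantee

Write $|F|$ for the length of the input.

**Theorem 10.** *For total filters with outputs on the real line or in a finite metric space, LFM has a deterministic algorithm with ratio $3$ and running time*
$$|F|^{O(k)}\,|Y|^{O(k^8\log|Y|)}.$$

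*Proof.* Try every $o:Q\to C_0$ and every tolerance of the form $d(c(v),z)$ with $v\in V$ and $z\in C_0$. For each choice, start from the table whose entries all equal $Q$.

If the current table has a conflict, choose one and recursively process its children. If it has none, record any filter fitting it. Finally, return the recorded filter of least error.

For one choice, $o$ is the output function of an optimal filter $M$, padded to $k$ states, and $\varepsilon=e_k(F)$. By Lemma 9, $M$ fits every table along some branch ending in a conflict-free table. By Lemma 8, the filter recorded there is within $2\varepsilon$ of $M$ on all strings. Its error is at most $3\varepsilon$.

There are $k^4$ sets $Y_A(p,q;p',q')$. Each can undergo the loss in Lemma 9 at most $4k^2\ln|Y|+1$ times before becoming empty. The recursion thus has depth $O(k^6\log|Y|)$. A table has at most $|Y|^{k^2}$ children, and all the values $\beta(s)$ can be computed by enumeration. There are $|F|^{O(k)}$ initial choices, which gives the time bound. ∎

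Exhaustive search over transition functions takes time exponential in $|Y|$. Theorem 10 makes this dependence quasi-polynomial. By Theorem 4, doing so with any smaller ratio would give quasi-polynomial algorithms for all of NP.

The branching step consults only short strings. It therefore also applies to estimators with infinitely many states.

**Corollary 11.** *Let $f:Y^*\to\mathbb R$ be any function. From its values on strings of length less than $k^2$, one can find a $k$-state filter whose supremum error on $Y^*$ is at most five times that of any $k$-state filter. This takes $|Y|^{O(k^8\log|Y|)}$ arithmetic operations and comparisons.*

*Proof.* Run the algorithm with $f$ in place of $F$. Measure error only on the short strings, and take $C_0$ to be the midpoints of pairs of their values. Lemmas 8 and 9 give a filter $M'$ within a factor $3$ of optimal on those strings.

Let $M$ be any $k$-state filter, with error $\varepsilon$ on all strings. Then $M'$ and $M$ differ by at most $4\varepsilon$ on short strings. Every reachable pair of their states is reached by a string of length less than $k^2$, so this bound holds on all strings. The error of $M'$ is at most $5\varepsilon$. ∎

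## 5 Unrestricted budgets: a canonical sequence of mergers

For $r\ge0$, let $\equiv_r$ be the equivalence relation generated by the pairs with $D(u,v)\le r$. This is single-linkage clustering in the behavioral distance. Observations do not increase $D$, so each $\equiv_r$ is a congruence. The relation $\equiv_0$ is the Nerode equivalence, and the whole chain is independent of $k$.

**Theorem 12.** *For total filters with outputs on the real line or in a finite metric space, one can find in polynomial time a quotient with at most $k$ states and error at most $(2k+1)e_k(F)$.*

*Proof.* Choose the least value $r$ of $D$ for which $\equiv_r$ has at most $k$ classes. Give each class an output minimizing its largest error.

Let $M$ be optimal, with outputs $o$ and error $\varepsilon$. By (1), each $K_q$ has $D$-diameter at most $2\varepsilon$. Hence $\equiv_{2\varepsilon}$ has at most $k$ classes, and $r\le2\varepsilon$.

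Fix a class $Z$ of $\equiv_r$. Form a graph on the states $q$ with $K_q\cap Z\ne\varnothing$, joining $q$ and $q'$ when $d(o(q),o(q'))\le4\varepsilon$. This graph is connected, because $u\in K_q$, $v\in K_{q'}$ and $D(u,v)\le r$ together imply that inequality.

A connected graph on at most $k$ vertices has a vertex within $\lfloor k/2\rfloor$ edges of every other: take a center of a spanning tree. The output of that vertex is within
$$4\varepsilon\lfloor k/2\rfloor+\varepsilon\le(2k+1)\varepsilon$$
of every output on $Z$. ∎

## 6 Reduction from Max-Cut to LFM

Lemma 5 limits algorithms that merge. To limit all efficient algorithms, we construct a filter whose minimum size encodes a maximum cut and stays the same across a wide range of tolerances.

In this section outputs lie in $[0,1]$, so one state always achieves error at most $1/2$. Let $\nu(F)$ be the fewest states of a filter with error strictly below $1/2$.

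Call two states of $F$ *opposed* if some string takes one to output $0$ and the other to output $1$. If $M$ has error below $1/2$, then by (1) no $K_q$ contains an opposed pair.

### 6.1 From graphs to filters

Let $G$ be a simple graph with $m\ge1$ edges and maximum cut size $\mu$. Let $N\ge40$ be a multiple of $8$. For $z\in\mathbb Z_N^2$, let $\|z\|$ be the larger of the circular distances of its two coordinates from $0$.

The filter $F_G$ has an initial state $\bot$ with output $0$. For each of the $2m$ orientations $g=(u,v)$ of an edge, it also has a torus of states $T_g=\mathbb Z_N^2$, with outputs
$$c(z)=\min\{1,\max\{0,\,2-8\|z\|/N\}\}.$$
Thus $c(z)=1$ when $\|z\|\le N/8$, and $c(z)=0$ when $\|z\|\ge N/4$. The observations are as follows.

- Three *motions* fix $\bot$ and act on every torus, sending $(x,y)$ to $(x+2,y+2)$, $(-x,y)$ and $(x,-y)$, respectively.
- For each $g$, an *entry* sends every state to $(0,0)\in T_g$.
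- One *reset* sends every state to $\bot$.
- For each pair $g=(u,v)$ and $h=(w,u)$, there are two *transfers*. One sends $(x,y)\in T_g$ to $(0,x+1)\in T_h$. The other sends $(x,y)\in T_h$ to $(y+1,0)\in T_g$. Each sends all states outside its source torus to $\bot$.

Strings of motions form a finite group. This group contains translation by every element of
$$\Lambda=\{(2i,2j): i+j\text{ is even}\}\subseteq\mathbb Z_N^2.$$
Write $\lambda=|\Lambda|=N^2/8$.

**Lemma 13.** *Some filter with $1+\lambda(4m-\mu)$ states has error at most $16/N$ with respect to $F_G$.*

*Proof.* Let $S$ be one side of a maximum cut. For $g=(u,v)$, put $\alpha_g=0$ if $u\in S$ and $\alpha_g=1$ otherwise. Put $\alpha'_g=0$ if $v\notin S$ and $\alpha'_g=1$ otherwise.

Keep $\bot$, and keep the following points of $\mathbb Z_N^2$ for $g$, with outputs given by $c$. If $\alpha_g=\alpha'_g=0$, keep the $\lambda$ points of $\Lambda$. Otherwise keep all $2\lambda$ points congruent to $(\alpha_g,\alpha'_g)$ modulo $2$. Exactly $\mu$ orientations are of the first kind, which gives the stated size.

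Motions preserve the kept sets, so perform them exactly. The entry for $g$ goes to $(\alpha_g,\alpha'_g)$. All transitions to $\bot$ are as in $F_G$.

For a transfer between $g=(u,v)$ and $h=(w,u)$, compute the transferred coordinate exactly. It has the required parity because $\alpha'_h=1-\alpha_g$. Choose the other coordinate from $\{0,1,2\}$ so that the resulting point is kept.

By induction on the string, the two filters are either both at $\bot$, or in the same torus at distance at most $2$. Since $c$ is $8/N$-Lipschitz, the error is at most $16/N$. ∎

### 6.2 From filters to cuts

We label each state of a competing filter by the smallest box containing its induced set. Similar labels are used in lower bounds for approximate counting [15]. The key point here is that a box of maximum width has no room to grow, so its center must move exactly with the observations.

**Lemma 14.** $\nu(F_G)\ge1+\lambda(4m-\mu)$.

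*Proof.* Let $M$ have error below $1/2$, with all its states reachable.

*Boxes.* Every torus point can be translated by an element of $\Lambda$ to within distance $2$ of the origin, where the output is $1$. It is therefore opposed to $\bot$. Points in different tori are also opposed, since a transfer out of one torus sends the point in the other to $\bot$.

Two points in the same torus at distance at least $N/3$ are opposed as well. When the first is translated to within $2$ of the origin, the second has norm at least $N/3-2\ge N/4$.

Consequently each $K_q$ is either $\{\bot\}$ or a subset of one torus with pairwise distances below $N/3$. In the latter case, each coordinate projection lies in a unique shortest arc, of length below $N/3$. To see this, lift the projection to $(-N/3,N/3)$ relative to one of its points. If the extreme lifts differed by at least $N/3$, their circular distance would also be at least $N/3$.

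Call the lengths of these two arcs the *widths* of $q$. Their midpoints form its *center*, a point of $(\mathbb R/N\mathbb Z)^2$. By (1), a motion cannot decrease either width. If it leaves a width unchanged, it maps the corresponding arc onto the new arc. That coordinate of the center is then transformed exactly by the motion.

*Counting states.* Let $Q_g$ be the set of states $q$ with $K_q\subseteq T_g$. Call a nonempty subset of $Q_g$ *closed* if motions map it into itself. The entry for $g$ shows that $Q_g$ is nonempty, so it is closed.

In any closed set, consider the states maximizing the sum of the two widths. Motions preserve both widths of such states. Their centers therefore form a set invariant under all motions, and hence a union of cosets of $\Lambda$. Every closed set thus has at least $\lambda$ states.

Call $g$ *lean* if $|Q_g|<2\lambda$. When $g$ is lean, any two closed subsets of $Q_g$ intersect.

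*Centers in a lean torus.* Let $g$ be lean. For $i=1,2$, let $W_i(g)$ be the states of $Q_g$ with the largest $i$-th width. Both sets are closed, so $W=W_1(g)\cap W_2(g)$ is nonempty and closed.

The centers of $W$ are invariant under motions and number fewer than $2\lambda$. They therefore form a single coset of $\Lambda$. If $(a,b)$ is one of them, so are $(-a,b)$ and $(a,-b)$. Hence $(2a,0)$ and $(0,2b)$ lie in $\Lambda$, which forces $a$ and $b$ to be even integers modulo $N$.

Now consider the states of $W_i(g)$ whose $i$-th center coordinate is not an even integer. If there were any, they would form a closed set disjoint from $W$. So every state of $W_i(g)$ has an even $i$-th center coordinate.

*Recovering a cut.* Suppose $g=(u,v)$ and $h=(w,u)$ are both lean. The two transfers between them show that the largest first width in $Q_g$ equals the largest second width in $Q_h$.

The transfer from $g$ therefore sends a state of $W_1(g)$ to a state of $W_2(h)$, whose second arc is exactly the old first arc shifted by $1$. Its midpoint is odd, a contradiction.

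Thus no vertex is both the tail of one lean orientation and the head of another. The set of tails defines a cut containing a different edge for each lean orientation. There are at most $\mu$ lean orientations, and counting the initial state too gives
$$|M|\ge1+\lambda\mu+2\lambda(2m-\mu)=1+\lambda(4m-\mu).\qquad∎$$

### 6.3 Extra states and binary observations

For filters $F_1,F_2$ on disjoint observation sets, let $F_1\otimes F_2$ run both. Each observation moves only its own factor, and the output is the larger of the two outputs. Call a filter *resettable* if its initial output is $0$ and some string sends every state to the initial state. The filter $F_G$ is resettable, and so is any product of resettable filters.

**Lemma 15.** *For resettable filters,*
$$\nu(F_1\otimes F_2)\ge\nu(F_1)\,\nu(F_2),\qquad e_{k_1k_2}(F_1\otimes F_2)\le\max\{e_{k_1}(F_1),e_{k_2}(F_2)\}.$$

*Proof.* The second inequality follows by taking the product of two approximating filters.

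For the first, call a nonempty family of nonempty state sets *admissible* if no member contains an opposed pair, and the image of each member under each observation lies in a member. For a resettable filter, some member contains the initial state. Use the members as states, choose containing members as successors, and output midpoints. No member has both output $0$ and output $1$, so the error is below $1/2$. An admissible family therefore has at least $\nu$ members.

Let $M$ have error below $1/2$ for the product. Neither projection of a set $K_q$ contains an opposed pair. Otherwise, resetting the other factor would exhibit an opposed pair in $K_q$.

By (1), the inclusion-maximal second projections form an admissible family for $F_2$. Fix one such projection $Z$. Observations of $F_1$ can only enlarge second projections, so they preserve the set of states whose second projection is $Z$. The first projections of those states form an admissible family for $F_1$.

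There are at least $\nu(F_2)$ choices of $Z$, and each accounts for at least $\nu(F_1)$ different states. ∎

**Lemma 16.** *Suppose $F$ has an observation after which the output is always $1$, and another after which it is always $0$. Put $P=2|Y|$. In polynomial time one can construct a filter $F'$ with two observations such that*
$$\nu(F')\ge P\,\nu(F),\qquad e_{Pk}(F')\le e_k(F)\quad\text{for all }k.$$

*Proof.* List the observations as $y_0,\dots,y_{|Y|-1}$, with $y_0$ forcing output $1$. For $|Y|\le p<P$, let $y_p$ be the observation forcing output $0$.

The states of $F'$ are pairs $(v,p)\in V\times\mathbb Z_P$, with output $c(v)$ and initial state $(v_0,0)$. Observation $\mathsf a$ increments the pointer $p$, and observation $\mathsf b$ applies $y_p$ to $v$. Adding the same pointer to an approximating filter proves the second inequality.

Given two different pointers, some power of $\mathsf a$ takes one to $0$ and the other into $\{|Y|,\dots,P-1\}$. Applying $\mathsf b$ shows that their states are opposed. So if $M'$ has error below $1/2$, each of its reachable states corresponds to only one pointer value.

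Fix $p$. Start $M'$ after $\mathsf a^p$, and simulate $y_j$ by $\mathsf a^{j-p}\mathsf b\,\mathsf a^{p-j}$, with exponents reduced modulo $P$. The states with pointer $p$ then form a filter for $F$ with error below $1/2$. There are at least $\nu(F)$ of them for each $p$. ∎

These lemmas combine to give the lower bound.

**Theorem 17.** *Fix $\delta\in(0,1/2)$ and an integer $B\ge1$. There is an integer $t=O(1+\log B)$, with $t=1$ when $B=1$, for which the following is NP-hard. Given $k$ and a total filter $F$ with two observations and outputs in $[0,1]$, distinguish*
$$e_k(F)\le k^{-(1/2-\delta)/t}\qquad\text{from}\qquad e_{Bk}(F)=\tfrac12.$$

*Proof.* We use the gap hardness of Max-Cut [16]. There is a constant $\gamma>0$ such that, given a graph with $m$ edges and an integer $1\le\kappa\le m$, it is NP-hard to distinguish $\mu\ge\kappa$ from $\mu\le\kappa-\gamma m$.

Let $t$ be the least positive integer with $(1+\gamma/4)^t>B$. Construct $F_G$ with $N=8m^a$, for a constant integer $a$ chosen below, and put
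$$k_0=1+\lambda(4m-\kappa)\le4m\lambda.$$
Take the product of $t$ copies of $F_G$. Add an observation that resets all the factors. It abbreviates an existing string, so the bounds of Lemma 15 still hold. This observation forces output $0$, and any entry forces output $1$.

Apply Lemma 16 to obtain $F$, with $P=O(tm^2)$, and set $k=Pk_0^t$. The construction takes polynomial time.

If $\mu\ge\kappa$, Lemmas 13, 15 and 16 give $e_k(F)\le16/N$. Also $k^{1/t}=O(m^3N^2)$. Choose $a>1/\delta$. For all sufficiently large $m$,
$$k^{(1/2-\delta)/t}=O\big(m^{3/2}N^{1-2\delta}\big)\le N/16,$$
which gives the first alternative.

If $\mu\le\kappa-\gamma m$, Lemma 14 gives
$$\nu(F_G)\ge k_0+\gamma m\lambda\ge(1+\gamma/4)\,k_0.$$
Lemmas 15 and 16 then give $\nu(F)>Bk$, which is the second alternative. ∎

The error of a returned filter is computable in polynomial time. Hence, unless P = NP, no polynomial-time algorithm has ratio $k^{1/2-\delta}$ for any fixed $\delta>0$. An algorithm allowed a constant number $b\ge1$ of extra memory bits must still lose a factor $k^{\Omega(1/b)}$.

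## 7 Conclusion

For total filters with metric outputs, lossy minimization admits guarantees that do not depend on the size of the input. With a fixed budget, lazy search achieves ratio $3$ in quasi-polynomial time, and improving that constant is NP-hard. With an unrestricted budget, merging achieves a ratio linear in $k$, while every polynomial-time method loses a power of $k$ unless P = NP.

Two questions remain. One is whether ratio $3$ is attainable in polynomial time for each fixed $k$. The other is where the best polynomial-time exponent lies between $1/2$ and $1$. Our reduction spends order $N^2$ states on each torus to force an error ratio of order $N$, so a stronger lower bound needs a different construction. By Lemma 5, any algorithm with an exponent below $1$ must split states.
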